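# Replicated non-observable queues: balanced policies and the arithmetic of exact optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dispatcher routes jobs periodically to stable non-observable queues of $R$ types, with $k$ queues per type. Type $r$ must receive a share of the jobs proportional to a given integer $p_r$. Anselmi, Gaujal and Nesti found policies that are optimal as $k\to\infty$. We ask whether finite replication already allows a *balanced* policy, which is exactly optimal. Say that types $r\ne s$ conflict if $\gcd(p_r,p_s)$ does not divide $k\sum_i p_i$. We construct a balanced policy whenever the conflict graph is disconnected and $k\ge R\,\mathrm{lcm}(p)/\min_r p_r$. If some type conflicts with all the others, no balanced policy exists. For three types this decides the question above the threshold. We then take Poisson arrivals and service times with finite variance and bounded, continuous, positive densities. The gap between the optimal mean waiting time and Hajek's lower bound is of order $k^{-2}$ if some type conflicts with all the others. Otherwise it is either zero or of order $k^{-3}$. All three cases occur for infinitely many $k$.

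## 1 Introduction

Large service systems are often fed by a dispatcher that cannot see its servers. We consider the following setting:

- Routing depends only on the index of the arriving job;
- The queues work in parallel and serve jobs in order of arrival;
- There are a few types of queues, each present in many copies.

Suppose the proportion of jobs for each queue is fixed. Hajek [9] showed that a single queue does best when it receives the most evenly spaced subsequence of jobs with the required density, namely a Beatty sequence. A policy that does this for all queues at once is called *balanced*. Such a policy is optimal, by the work of Altman, Gaujal and Hordijk [1].

The difficulty is that the Beatty sequences must partition the integers. The standard examples are constant-gap words, and shuffles of two constant-gap words along a balanced two-letter word [1, 6, 11]. They cover every system with two types. Brauner et al. [5] obtain more examples by deleting a letter from a constant-gap word. In the other direction, Fraenkel's conjecture says that three or more distinct proportions can be balanced only if they are proportional to $1,2,4,\ldots$; Tan and Zhang [13] have recently given a proof. For policies that are not balanced, Hordijk and van der Laan [10] bound the loss from above by a combinatorial "unbalance".

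Anselmi, Gaujal and Nesti [2] avoid the difficulty by replicating each of $R$ queues $k$ times. Their policies have two tiers: a fixed periodic word chooses the type, and round-robin chooses the queue within the type. They prove that all such policies are equivalent and optimal as $k\to\infty$. This leaves the optimum for finite $k$ undetermined.

### 1.1 Contribution

We ask whether enough replication removes the difficulty altogether, by making balanced policies exist. The answer depends on a graph on the types, defined by a divisibility condition on the routing weights $p_1,\ldots,p_R$.

If the graph is disconnected and $k$ is above an explicit threshold, we construct a balanced policy. This solves the optimization problem of [2] exactly, for renewal arrivals and general service distributions. For instance, it applies to all large $k$ as soon as one weight is coprime to all the others. If the graph has a vertex adjacent to all the others, no balanced policy exists.

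For Poisson arrivals and service densities as in Case 2 below, we also determine the order of the gap between the optimum and Hajek's bound. It is $0$, $k^{-3}$ or $k^{-2}$, and we characterize the last case for every $R$. Under the same assumptions, we give conditions under which every two-tier policy misses the optimum by order $k^{-2}$.

Section 2 describes the model and the lower bound (Theorem 1). Section 3 states the main results (Theorems 2–4), Section 4 proves them, and Section 5 concludes.

## 2 Parallel queueing model

There are $R\ge2$ types and $k$ first-come-first-served queues of each type, with infinite buffers. Service times at a type-$r$ queue are i.i.d. and positive, with mean $1/\mu_r$ and finite variance. Their law does not depend on $k$. All service times and the arrival process are independent. We use two sets of assumptions.

**Case 1.** Arrivals form a renewal process of rate $\lambda k$, with positive inter-arrival times.

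**Case 2.** Arrivals form a Poisson process of rate $\lambda k$. Type-$r$ service times have a density $f_r$ that is bounded, continuous and positive on $(0,\infty)$.

Fix positive integers $p=(p_1,\ldots,p_R)$, write $\|p\|=\sum_rp_r$, and assume that $\rho_r=\lambda p_r/(\|p\|\mu_r)<1$ for all $r$. Throughout,
$$n=k\|p\|,\qquad \tau_r=\frac n{p_r},\qquad \ell=\mathrm{lcm}(p),\qquad N_r=\frac{\ell}{p_r}.$$

Jobs are indexed by $\mathbb Z$. A *policy* is a periodic map $\pi$ from $\mathbb Z$ onto the $kR$ queues that sends a fraction $p_r/\|p\|$ of the jobs to type $r$. The period is arbitrary, and queues of one type may receive different shares. As in [2], the set of policies is denoted by $\overline{\mathcal A}_p(k)$.

For a job $t$, let $t-x_j(t)$ be the $j$-th previous job sent to the same queue, with $x_0(t)=0$. Over a period of length $Q$, the values $x_j(t)$ at any one queue add up to $jQ$. Hence
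$$\text{the average of }x_j(t)\text{ over the type-}r\text{ jobs is }j\tau_r. \tag{1}$$

Let $\Sigma_{j,r}$ be the partial sums of a sequence of type-$r$ service times, and $\Gamma_v$ the partial sums of a sequence of inter-arrival times. By Loynes' formula [12], the stationary waiting time is
$$W^{(k)}(\pi)=\sup_{j\ge0}\big(\Sigma_{j,r}-\Gamma_{x_j(t)}\big),$$
where $t$ is uniform over a period, independent of everything else, and $r$ is its type. This is the random variable studied in [2].

A type-$r$ queue is *regular* if its set of jobs is $\{\lfloor m\tau_r+\beta\rfloor:m\in\mathbb Z\}$ for some real $\beta$. A policy is *balanced* if all its queues are regular.

Let $A(s)$ be the number of arrivals in $(0,s]$ for the time-stationary version of the arrival process, and put
$$B^{(k)}=\frac1{\lambda k}\sum_r\frac{p_r}{\|p\|}\;\mathbb E\sup_{j\ge0}\big(A(\Sigma_{j,r})-j\tau_r\big).$$

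**Theorem 1.** *Let Case 1 hold. Every policy $\pi$ satisfies $\mathbb EW^{(k)}(\pi)\ge B^{(k)}$. A balanced policy $\pi^*$ attains this bound, and $W^{(k)}(\pi^*)\le_{icx}W^{(k)}(\pi)$ for every policy $\pi$.*

Here $\le_{icx}$ is the increasing convex order.

### 2.1 Discussion

- Theorem 1 is essentially the theorem of [9, 1], and we call $B^{(k)}$ Hajek's bound. We include a short proof because our estimates rely on the representation it gives. That representation is a variant of the distributional form of Little's law [8].
- For Poisson arrivals, $A(\Sigma_{j,r})$ is a random walk in $j$. Spitzer's identity [3, Chapter VIII] then gives
$$B^{(k)}=\frac1{\lambda k}\sum_r\frac{p_r}{\|p\|}\sum_{j\ge1}\frac1j\,\mathbb E\big(A(\Sigma_{j,r})-j\tau_r\big)^+ .$$

## 3 Main results

The following problem is posed in [2].

**Problem 1.** *Given $p$ and $k$, minimize $\mathbb EW^{(k)}(\pi)$ over $\pi\in\overline{\mathcal A}_p(k)$.*

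### 3.1 A class of balanced policies

The *conflict graph* $G_k$ has the types as vertices. Distinct types $r$ and $s$ are adjacent if
$$\gcd(p_r,p_s)\nmid k\|p\|.$$
The graph depends on $k$ only modulo $\ell$. A vertex is *universal* if it is adjacent to all the others.

**Theorem 2.**

*i) If $G_k$ is disconnected and $k\ge R\ell/\min_rp_r$, then a balanced policy exists. Under Case 1 it solves Problem 1, and the optimal value is $B^{(k)}$.*

*ii) If $G_k$ has a universal vertex, then no balanced policy exists.*

*iii) If $p=(143,15,65,33)$ and $k$ is coprime to $2145$, then $G_k$ has no universal vertex, and still no balanced policy exists.*

A graph on three vertices is either disconnected or has a universal vertex, so we obtain the following criterion.

**Corollary 1.** *Let $R=3$ and $k\ge3\ell/\min_rp_r$. A balanced policy exists if and only if $k\|p\|$ is divisible by at least two of the three numbers $\gcd(p_r,p_s)$, $r<s$.*

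For any $R$, part i) applies to all large $k$ if one weight is coprime to all the others. The corresponding proportions $p/\|p\|$ are dense in the simplex: take $p_1$ to be a large prime and avoid its multiples in the other coordinates.

Our policies proceed in rounds, and each type-$r$ queue is visited once every $N_r$ rounds. Most queues have a fixed place in their round. The remaining ones are appended to the ends of selected rounds.

**Example 1.** Let $p=(2,3,5)$, so that $N=(15,10,6)$. Theorem 2 covers every $k\ge45$, but the construction also works for $k=11$. Round $j$ starts at job $\lfloor11j/3\rfloor$ and is filled as follows.

| Place in round $j$ | Type | Queues used, by type |
|---|---|---|
| first | 1 if $j\equiv0,1\pmod5$, otherwise 2 | $(6,6,0)$ |
| second | 1 if $j\equiv0\pmod3$, otherwise 3 | $(5,0,4)$ |
| third | 2 if $j$ is even, otherwise 3 | $(0,5,3)$ |
| fourth, present if $j\not\equiv0\pmod3$ | 3 | $(0,0,4)$ |

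A type-$r$ queue is identified by its place and by $j\bmod N_r$. The gaps are always $55$ for type 1 and always $22$ for type 3. For type 2 they repeat the pattern $36,37,37$.

Theorem 2 reaches proportions that no shuffle of two constant-gap words has. In such a shuffle the queues form two groups, and the weight of each queue divides the total weight of its group. Take $p=(3,5,11)$ and $k$ coprime to $165$. No type can meet both groups, since no $p_r$ divides $19k$. So one group consists of two or three whole types, and the divisibility fails in each case.

### 3.2 The optimality gap

Define
$$\Delta^{(k)}=\inf_{\pi\in\overline{\mathcal A}_p(k)}\mathbb EW^{(k)}(\pi)-B^{(k)}.$$
In the estimates below, $c$ and $C$ are positive constants that depend only on $p$, $\lambda$ and the service distributions.

**Theorem 3.** *Let Case 2 hold and let $k\ge1$.*

*i) If $G_k$ has a universal vertex, then $c/k^2\le\Delta^{(k)}\le C/k^2$.*

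*ii) Otherwise, $\Delta^{(k)}=0$ if a balanced policy exists, and $c/k^3\le\Delta^{(k)}\le C/k^3$ if none does.*

Each case occurs for infinitely many $k$. For $p=(2,3,6)$, the gap is of order $k^{-2}$ when $k$ is coprime to $6$, and it vanishes for all other $k\ge9$. For the instances in Theorem 2.iii it is of order $k^{-3}$.

Let $\mathcal C_p^{(k)}$ be the two-tier class of [2]. In these policies the sequence of types has period $\|p\|$, and each type serves its queues in round-robin order.

**Theorem 4.** *Let Case 2 hold and let $\pi\in\mathcal C_p^{(k)}$. Then $\mathbb EW^{(k)}(\pi)-B^{(k)}\le C/k^2$. If $\overline{\mathcal A}_p(1)$ contains no balanced policy and $k$ is coprime to $\ell$, then also $\mathbb EW^{(k)}(\pi)-B^{(k)}\ge c/k^2$.*

For example, $p=(2,3,5)$ cannot be balanced with $k=1$, because residue classes modulo $5$ and modulo $2$ always meet. For $k\ge45$ coprime to $30$, every two-tier policy therefore exceeds the optimum by order $k^{-2}$.

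## 4 Proofs

The *oscillation* of a function is its supremum minus its infimum.

**Fact 1.** *A type-$r$ queue with successive jobs $(t_m)$ is regular if and only if $t_m-m\tau_r$ has oscillation less than $1$.*

Indeed, these numbers lie in $p_r^{-1}\mathbb Z$, and one can take $\beta$ to be their maximum.

Let $J=1+\max_rp_r$. For a type-$r$ job $t$, define the *defects*
$$D_j(t)=\big(x_j(t)-\lceil j\tau_r\rceil\big)^++\big(\lfloor j\tau_r\rfloor-x_j(t)\big)^+,\qquad D(t)=\sum_{j=1}^JD_j(t).$$
They are integers, and $D_j(t)=0$ exactly when $|x_j(t)-j\tau_r|<1$. Let $\overline D(\pi)$ be the average of $D(t)$ over all jobs. It vanishes for balanced policies.

Write $\mathbf e_r$ for the unit vectors of $\mathbb Z^R$, and set
$$g_{rs}=\gcd(N_r,N_s),\qquad \delta_{rs}=\frac{N_r\mathbf e_r-N_s\mathbf e_s}{g_{rs}}=\frac{p_s\mathbf e_r-p_r\mathbf e_s}{\gcd(p_r,p_s)}.$$
We need the following standard fact.

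**Lemma 1.** *Every $u\in\mathbb Z^R$ with $\sum_ru_rp_r=0$ is an integer combination of the $\delta_{rs}$, $r<s$.*

*Proof.* Let $d=\gcd(p_1,\ldots,p_{R-1})$. Then $u_R$ is a multiple of $d/\gcd(d,p_R)$. Comparing prime exponents shows that this number is the gcd of the numbers $p_r/\gcd(p_r,p_R)$, $r<R$. Subtracting a combination of the $\delta_{rR}$ therefore cancels $u_R$, and we conclude by induction on $R$. ∎

### 4.1 Proof of Theorem 1

Fix $h\ge0$ and condition on the job $t$ and on the service times. With $\sigma_j=(\Sigma_{j,r}-h)^+$ and $x_j=x_j(t)$, we have
$$(W^{(k)}(\pi)-h)^+=\sup_j(\sigma_j-\Gamma_{x_j}).$$
Let $\cdots<\gamma_0\le0<\gamma_1<\cdots$ be the points of the time-stationary arrival process. For a fixed integer $j_0$, give the point $\gamma_v$ the mark
$$w_v=\max_{j\le j_0}\big(\sigma_j-(\gamma_{v+x_j}-\gamma_v)\big).$$
By Campbell's formula [4, Chapter 1], the expected number of $v$ with $0<\gamma_v\le w_v$ is the rate times the mean mark. That is, it equals $\lambda k\,\mathbb E\max_{j\le j_0}(\sigma_j-\Gamma_{x_j})$.

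For $v\ge1$, the inequality $\gamma_v\le w_v$ says that $v+x_j\le A(\sigma_j)$ for some $j\le j_0$. The number of such $v$ is thus $\max_{j\le j_0}(A(\sigma_j)-x_j)$. Letting $j_0\to\infty$ and removing the conditioning gives
$$\lambda k\,\mathbb E\big(W^{(k)}(\pi)-h\big)^+=\mathbb E\sup_{j\ge0}\Big(A\big((\Sigma_{j,r}-h)^+\big)-x_j(t)\Big). \tag{2}$$
The same identity holds conditionally on the queue of $t$.

Let $(z_j)$ be any integer sequence. By (1), the average of $\sup_j(z_j-x_j(t))$ over type-$r$ jobs is at least $\sup_j(z_j-j\tau_r)$.

Now consider a regular queue. At its $m$-th job we have $x_j=\lceil j\tau_r-\theta\rceil$, where $\theta$ is the fractional part of $m\tau_r+\beta$. If $\tau_r$ has denominator $d$, this vector depends only on $\lfloor d\theta\rfloor$, which is uniform on $\{0,\ldots,d-1\}$ as $m$ varies. We may therefore take $\theta$ uniform on $[0,1)$. Then
$$\sup_j(z_j-x_j)=\Big\lfloor\sup_j(z_j-j\tau_r)+\theta\Big\rfloor$$
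has mean exactly $\sup_j(z_j-j\tau_r)$.

So a balanced policy minimizes (2) for every $h\ge0$, which is the increasing convex order. Taking $h=0$ gives both claims about $B^{(k)}$. ∎

### 4.2 Proof of Theorem 2

*Proof of i).* Split the types into nonempty sets $I_1$ and $I_2$ with no edge between them. Relabel so that $1\in I_1$ and $2\in I_2$. For $i=1,2$, let
$$\ell_i=\mathrm{lcm}(p_r:r\in I_i),\qquad M_i=\ell/\ell_i.$$
Then $M_i$ divides $N_r$ for every $r\in I_i$.

The number $\gcd(\ell_1,\ell_2)$ is the lcm of the numbers $\gcd(p_r,p_s)$ with $r\in I_1$ and $s\in I_2$, so it divides $n$. Hence there are integers $K,u_1,u_2$ with
$$n=K\ell+u_1\ell_1+u_2\ell_2,\qquad 0\le u_i<M_i. \tag{3}$$
For $i=1,2$, reserve $v_i=u_i\ell_i/p_i<N_i$ queues of type $i$. Let $m_r$ be the number of unreserved queues of type $r$. Since $k\ge RN_r$,
$$m_r\ge(R-1)N_r,\qquad\sum_rm_rp_r=K\ell.$$

We first arrange the unreserved queues. A *column* is a partition of $\mathbb Z$ into residue classes, each labelled by a type $r$ and having modulus $N_r$. Its *content* is the vector counting its classes of each type. We use two kinds of columns.

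- A pure column has content $N_r\mathbf e_r$.
- A mixed column gives $a$ classes modulo $g_{rs}$ to type $r$ and the others to type $s$, and then subdivides them. Here $0\le a<g_{rs}$, and the content is $N_s\mathbf e_s+a\delta_{rs}$.

Apply Lemma 1 to $m-KN_1\mathbf e_1$ and reduce the coefficients using $g_{rs}\delta_{rs}=N_r\mathbf e_r-N_s\mathbf e_s$. This gives
$$m=\sum_{r<s}(N_s\mathbf e_s+a_{rs}\delta_{rs})+\sum_rb_rN_r\mathbf e_r,\qquad0\le a_{rs}<g_{rs},\quad b_r\in\mathbb Z.$$
The $r$-th coordinate of the first sum is at most $(R-1)N_r$, so $b_r\ge0$. Thus $m$ is the total content of a family of columns. Each content has scalar product $\ell$ with $p$, so there are exactly $K$ columns. Assign their classes bijectively to the unreserved queues of the corresponding types.

We now define the policy. Put $\alpha_i(j)=\lfloor ju_i/M_i\rfloor$. Round $j\in\mathbb Z$ consists of, in this order:

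1. one job for each column, sent to the queue whose class contains $j$;
2. an extra job of type 1, if $\alpha_1(j+1)>\alpha_1(j)$;
3. an extra job of type 2, if $\alpha_2(j+1)>\alpha_2(j)$.

The rounds with an extra job of type $i$ form $u_i$ classes modulo $M_i$, that is, $v_i$ classes modulo $N_i$. Give one of these classes to each reserved queue of type $i$.

Round $j$ starts at job $Kj+\alpha_1(j)+\alpha_2(j)$. Therefore any type-$r$ queue receives the jobs
$$Kj+\alpha_1(j+\varepsilon)+\alpha_2(j)+\text{const},\qquad j\in j_0+N_r\mathbb Z,$$
where $\varepsilon=1$ for reserved queues of type 2 and $\varepsilon=0$ otherwise. If $r\in I_i$, then $M_i\mid N_r$, so the term $\alpha_i$ increases by a fixed integer at each step of this progression. The whole expression is therefore the floor of an affine function of the step number. By (3), its slope is $N_rn/\ell=\tau_r$.

Every queue is thus regular, and Theorem 1 gives optimality. ∎

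*Proof of ii).* We prove a quantitative statement, which is also needed for Theorem 3. It tests against a root of unity, as is common for Beatty partitions; see [7].

**Lemma 2.** *If $G_k$ has a universal vertex, then $\overline D(\pi)\ge1/(3\|p\|)$ for every policy $\pi$.*

*Proof.* Let type 1 be universal. For every type $s$, including $s=1$, put
$$a_s=\frac{p_1}{\gcd(p_1,p_s)},\qquad b_s=\frac{p_s}{\gcd(p_1,p_s)},\qquad L_s=a_s\tau_1=b_s\tau_s=\frac n{\gcd(p_1,p_s)}.$$
No $L_s$ is an integer. For $s\ne1$ this is the hypothesis, and for $s=1$ it follows from $L_2=a_2L_1$.

Call a type-1 job $t$ *clean* if $D(t)=0$ and, for each $s$, every type-$s$ queue receives exactly $b_s$ jobs in $(t-x_{a_s}(t),t]$.

*Step 1: no $p_1$ successive jobs of a type-1 queue are all clean.* Suppose that $t_1,\ldots,t_{p_1}$ are, and let $t_0$ be the previous job of that queue. For $1\le m\le p_1$, define
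$$\phi_s(m)=\#\{\text{type-}s\text{ jobs in }(t_0,t_m]\}-\frac{mkp_s}{p_1},\qquad\phi(m)=\sum_s\phi_s(m)=t_m-t_0-m\tau_1.$$
By cleanness, $\phi_s$ has period $a_s$ on this range and $\phi$ has oscillation less than $1$.

Write $\mathrm e(y)$ for the complex exponential of period $1$, and let $\zeta=\mathrm e(\tau_1)$. We have $\zeta^{p_1}=1$, $a_s\mid p_1$ and $\zeta^{a_s}\ne1$. Hence $\sum_m\phi_s(m)\zeta^m=0$ for every $s$, and also $\sum_m\zeta^m=0$.

Let $y_m\in(-\frac12,\frac12)$ be $\phi(m)$ minus the midpoint of the range of $\phi$. Since $\zeta^m=\mathrm e(-\phi(m))$, we get
$$\sum_my_m\,\mathrm e(-y_m)=0.$$
The imaginary part of $y\,\mathrm e(-y)$ is negative for $0<|y|<\frac12$. So all the $y_m$ vanish and $\zeta^m$ is constant, which contradicts $\sum_m\zeta^m=0$.

Consequently, the type-1 jobs that are not clean have density at least $1/\|p\|$ in $\mathbb Z$.

*Step 2: for each such job $t$, some job $u$ has $D(u)\ge1$ and $|t-u|\le D(u)$.* If $D(t)\ge1$, take $u=t$. Otherwise, some queue of some type $s$ does not receive exactly $b_s$ jobs in $(t',t]$, where $t'=t-x_{a_s}(t)$. This is not the queue of $t$ and $t'$. Moreover, $\lfloor L_s\rfloor\le t-t'\le\lceil L_s\rceil$.

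- If the queue receives more than $b_s$ jobs, let $u$ be its last job before $t$. Then $x_{b_s}(u)\le u-t'-1\le\lfloor L_s\rfloor-(t-u)$.
- If it receives fewer, let $u$ be its first job after $t$. Then $x_{b_s}(u)\ge u-t'+1\ge\lceil L_s\rceil+(u-t)$.

In both cases $D(u)\ge|t-u|\ge1$.

Each such $u$ accounts for at most $2D(u)+1\le3D(u)$ jobs $t$. Hence $3\overline D(\pi)\ge1/\|p\|$. ∎

*Proof of iii).* Here $\|p\|=256$, $\ell=3\cdot5\cdot11\cdot13$ and $N=(15,143,33,65)$. The graph $G_k$ is the four-cycle joining $\{1,2\}$ to $\{3,4\}$. The number $L=n/\ell$ has denominator $\ell$, and $\tau_r=N_rL$.

Suppose that a balanced policy exists. Increase the phases $\beta$ of its queues slightly, without changing the policy, so that they are distinct modulo $L$. Mark all the real points $m\tau_r+\beta$. Each interval $[t,t+1)$ with $t\in\mathbb Z$ contains exactly one mark. So the signed number $\nu(y)$ of marks in $[0,y)$ satisfies $|\nu(y)-y|<1$.

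On the circle $\mathbb R/L\mathbb Z$, some two neighbouring phases have types $r\in\{1,2\}$ and $s\in\{3,4\}$. Choose $y$ strictly between them and set $F(j)=\nu(y+jL)-jL$. This function has three properties.

- (a) Its oscillation is less than $2$, and $F(j)\equiv-jL\pmod1$.
- (b) It is a sum of four functions with periods $N_1,\ldots,N_4$. This follows by counting the marks of each type separately.
- (c) Its oscillation is less than $1$ on some class $X$ modulo $N_r$, and on some class $X'$ modulo $N_s$.

To see (c), let $\beta$ be the representative next to $y$ of one of the two phases. Whenever $\beta+jL$ is a mark, $\nu(y+jL)$ equals $\lfloor\beta+jL\rfloor$ plus a constant.

Name the four primes $a,b,c,d$ so that $N_r=ab$ and $N_s=ac$. The other two periods are then $cd$ and $bd$. Identify $j\bmod\ell$ with its residues $(j_a,j_b,j_c,j_d)$. When the residue modulo one prime $q$ varies alone, $F\bmod1$ takes $q$ equally spaced values. So $F$ has oscillation at least $2/3$ on every coordinate line.

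The class $X$ fixes $j_a$ and $j_b$, say $j_b=u_0$. The class $X'$ fixes $j_a$, possibly at another value, and $j_c$, say $j_c=v_0$. On the line $X\cap\{j_c=v_0\}$, the values of $F$ form a progression of $d$ terms with step $1/d$. Choose two values $w,w'$ of $j_d$ such that, on this line, $F$ at $w'$ exceeds $F$ at $w$ by
$$\eta=\frac{d-1}{2d}\in\Big[\frac13,\frac12\Big).$$
Define
$$\Phi(u,v)=F(j_a,u,v,w')-F(j_a,u,v,w).$$
By (b), $\Phi$ does not depend on $j_a$, and it is a function of $u$ plus a function of $v$. Also $\Phi(u_0,v_0)=\eta$, and $\Phi\equiv\eta\pmod1$ by (a).

By (c), $\Phi(u_0,v)\in\{\eta,\eta-1\}$. If it were always $\eta$, the oscillation of $F$ on $X$ would be at least $2/3+\eta\ge1$. So $\Phi(u_0,v)=\eta-1$ for some $v$. The same argument on $X'$ gives $\Phi(u,v_0)=\eta-1$ for some $u$.

By additivity, $\Phi(u,v)=\eta-2$. Varying $j_a$ now shows that $F$ has oscillation at least $2-\eta+2/3>2$, contrary to (a). ∎

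### 4.3 Proof of Theorems 3 and 4

We first relate defects to waiting times. The next lemma is a two-sided estimate in the spirit of the upper bound of [10].

**Lemma 3.** *Let Case 2 hold and let $\pi$ be a policy.*

*i) $\mathbb EW^{(k)}(\pi)-B^{(k)}\ge c\,\overline D(\pi)/k^2$.*

*ii) Let $b\ge1$, and suppose that $|x_j(t)-j\tau_r|\le b$ for all $r$, all type-$r$ jobs $t$ and all $j$. If at most $m$ queues are not regular, then $\mathbb EW^{(k)}(\pi)-B^{(k)}\le Cb^2m/k^3$.*

*Proof.* Fix a type and drop its index. Put
$$Z_j=A(\Sigma_j),\qquad Y_j=Z_j-j\tau,\qquad Y^*=\sup_{j\ge0}Y_j.$$
The random walk $Y$ has drift $-(1-\rho)\tau$ and finite variance, so $\mathbb EY^*<\infty$ [3, Chapter X].

If $\tilde Y^*$ is an independent copy of $Y^*$, then $Y^*$ has the law of $(Y_1+\tilde Y^*)^+$. Taking means gives $\mathbb E(Y_1+\tilde Y^*)^-=(1-\rho)\tau$. Since $Y_1\ge-\tau$, it follows that
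$$\Pr(Y^*=0)\ge1-\rho. \tag{4}$$
The increments of $Z$ satisfy
$$\Pr(Z_1=z)=\int_0^\infty f(s)\,e^{-\lambda ks}\frac{(\lambda ks)^z}{z!}\,ds=\frac{\mathbb Ef(\Gamma_{z+1})}{\lambda k}. \tag{5}$$
This probability is positive and at most $C/k$ for all $z\ge0$. For large $k$ it is at least $c/k$ whenever $\tau/(4J)\le z\le2J\tau$. Indeed, in that range $\Gamma_{z+1}$ has variance $O(1/k)$ and its mean stays in a compact subset of $(0,\infty)$.

*Proof of i).* Let $\mathbb E_t$ denote the average over jobs of the given type, and set
$$\Psi=\mathbb E_t\sup_i\big(Z_i-x_i(t)\big)-Y^*\ge0.$$
By (2), this type contributes $\frac{p_r}{\|p\|}\cdot\frac{\mathbb E\Psi}{\lambda k}$ to $\mathbb EW^{(k)}(\pi)-B^{(k)}$. Fix $1\le j\le J$ and $z\in\{\lfloor j\tau\rfloor,\lceil j\tau\rceil\}$, and consider the event
$$E_z=\{Y_i\le0\text{ for }i<j,\quad Z_j=z,\quad Y_i\le Y_j\text{ for }i>j\}.$$
On this event we bound $\Psi$ from below by keeping only the indices $0$ and $j$ in the supremum.

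- If $z=\lfloor j\tau\rfloor$, then $Y^*=0$ on $E_z$, so $\Psi\ge\mathbb E_t(z-x_j)^+$.
- If $z=\lceil j\tau\rceil$, then $Y^*=z-j\tau=\mathbb E_t(z-x_j)$ on $E_z$, so $\Psi\ge\mathbb E_t(x_j-z)^+$.

It remains to show that $\Pr(E_z)\ge c/k$. This probability is positive for each $k$, so we may take $k$ large. By (5), the first $j-1$ increments of $Z$ are all at most $\tau/(2J)$ with probability bounded below. Given these increments, $Z_j=z$ has probability at least $c/k$, again by (5). The last condition in $E_z$ is independent of the others and has probability at least $1-\rho$, by (4).

Thus $\mathbb E\Psi\ge(c/k)\,\mathbb E_tD_j(t)$ for each $j\le J$. Averaging over $j$ and summing over the types proves i).

*Proof of ii).* Under the hypothesis, each queue of the given type receives a fraction $1/\tau\le1/k$ of the jobs, and $x_j$ has mean $j\tau$ over its jobs. A regular queue has mean waiting time $\mathbb EY^*/(\lambda k)$, by Section 4.1.

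For any other queue, let $j^*$ be the first index at which $Y$ is maximal. By (2), the mean waiting time of the queue exceeds that value by
$$\frac1{\lambda k}\,\mathbb E\Big[\sup_j(Z_j-x_j)-(Z_{j^*}-x_{j^*})\Big].$$
The bracket lies in $[0,2b]$. It vanishes unless $Y_j\ge Y^*-2b$ for some $j\ne j^*$.

In that event, some strict ascending ladder epoch $i\ge0$ satisfies $|\sup_{l>i}Y_l-Y_i|\le2b$. If $j>j^*$, take $i=j^*$. If $j<j^*$, take the ladder epoch preceding $j^*$.

The expected number of ladder epochs, counting $0$, is $1/\Pr(Y^*=0)$. By independence of the increments, (4) and (5), the event has probability at most
$$\frac{\Pr(|Y_1+\tilde Y^*|\le2b)}{1-\rho}\le\frac{Cb}k.$$
Each queue that is not regular therefore has excess at most $Cb^2/k^2$ and weight at most $1/k$. ∎

The next two lemmas concern the order $k^{-3}$.

**Lemma 4.** *If no balanced policy exists, then $\overline D(\pi)\ge1/(3n)$ for every policy $\pi$.*

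*Proof.* Call $T\in\mathbb Z$ *good* if, for every $r$ and every type-$r$ queue, the first $p_r+1$ jobs $t_0,\ldots,t_{p_r}$ of that queue in $[T,\infty)$ have $D=0$. For a good $T$,
$$t_{p_r-1}=t_{-1}+n<T+n\le t_0+n=t_{p_r}.$$
So the window $[T,T+n)$ contains exactly $p_r$ jobs of the queue, and $t_m-m\tau_r$ has oscillation less than $1$ on them. By Fact 1, repeating this window gives a balanced policy. Hence no $T$ is good.

A type-$r$ job $u$ with $D(u)\ge1$ spoils $x_{p_r+1}(u)\le2n+D(u)\le3nD(u)$ values of $T$. Since every $T$ is spoiled, $3n\overline D(\pi)\ge1$. ∎

**Lemma 5.** *There are $k_0,b,m$, depending only on $p$, with the following property. If $k\ge k_0$ and $G_k$ has no universal vertex, then some policy satisfies the hypotheses of Lemma 3.ii.*

*Proof.* Write $k=k_1+q\ell$ with $1\le k_1\le\ell$, so that $G_{k_1}=G_k$. There are finitely many $k_1$, so it suffices to find bounds that do not depend on $q$.

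We claim that for each type $r$ there are functions $H^r_1,\ldots,H^r_R:\mathbb Z\to\mathbb Z$ with two properties:

- $H_s^r(j+N_s)=H^r_s(j)+k_1$ for every $s$;
- on each class modulo $N_r$, the sum $\sum_sH^r_s$ is the floor of an affine function.

Choose $r'\ne r$ not adjacent to $r$, and integers $u,u'$ with $k_1\|p\|=up_r+u'p_{r'}$. Start with $\lfloor ju/N_r\rfloor$ in coordinate $r$, $\lfloor ju'/N_{r'}\rfloor$ in coordinate $r'$, and zero elsewhere. These functions have the second property.

Their vector of increments is $u\mathbf e_r+u'\mathbf e_{r'}$. By Lemma 1, it differs from $(k_1,\ldots,k_1)$ by an integer combination of the $\delta_{ss'}$. Adding $\lfloor j/g_{ss'}\rfloor$ to coordinate $s$ and subtracting it from coordinate $s'$ changes the increments by $\delta_{ss'}$ and leaves the sum unchanged. This proves the claim.

Set $H^{R+1}_s(j)=H^1_s(j+1)$. Each difference $H^{r+1}_s-H^r_s$ has period $N_s$. Let the integer $\Lambda$ bound all these differences in absolute value, and assume $q\ge R\Lambda$.

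Round $j$ of the policy has $R$ stages. Stage $r$ consists of one block of consecutive jobs for each type, in a fixed order with type $r$ first. The block of type $s$ has length
$$H^{r+1}_s(j)-H^r_s(j)+\begin{cases}qp_r-(R-1)\Lambda,&s=r,\\ \Lambda,&s\ne r.\end{cases}$$
These lengths are nonnegative and have period $N_s$ in $j$. Over $N_s$ rounds, type $s$ receives $k_1+N_sqp_s=k$ jobs. We can therefore assign one type-$s$ queue to each triple consisting of a stage, a class $j\bmod N_s$ and a place in the block.

Stage $r$ of round $j$ starts at $\sum_sH^r_s(j)+q\|p\|j$ plus a term independent of $j$. By the claim, the queues in the first block of each stage are regular. The other blocks have length at most $2\Lambda$, so they use a bounded number of queues.

Finally, consider the job that a given queue receives in round $j$. Its index minus $jn/\ell$ has oscillation bounded independently of $q$. This gives $b$. ∎

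*Proof of Theorem 4.* Let $(y_m)$ be the successive type-$r$ jobs of $\pi\in\mathcal C_p^{(k)}$. The function $\phi_r(m)=y_m-m\|p\|/p_r$ has period $p_r$ and oscillation at most $\|p\|$. Round-robin gives
$$x_j(y_m)-j\tau_r=\phi_r(m)-\phi_r(m-jk).$$
The upper bound follows from Lemma 3.ii, with $b=\|p\|$ and all $kR$ queues counted.

For the lower bound, the sequence of types is itself a policy for $k=1$, so it is not balanced. By Fact 1, $|\phi_r(m)-\phi_r(m')|\ge1$ for some $r,m,m'$. Since $k$ is coprime to $p_r$, some $j\in\{1,\ldots,p_r\}$ satisfies $m-jk\equiv m'\pmod{p_r}$.

Every job in $y_m+\|p\|\mathbb Z$ then has $D_j\ge1$. Hence $\overline D(\pi)\ge1/\|p\|$, and Lemma 3.i applies. ∎

*Proof of Theorem 3.* In i), the lower bound follows from Lemmas 2 and 3.i, and the upper bound from Theorem 4.

In ii), the balanced case is Theorem 1. If no balanced policy exists, the lower bound follows from Lemmas 4 and 3.i. The upper bound follows from Lemmas 5 and 3.ii when $k\ge k_0$, and from Theorem 4 with a larger constant when $k<k_0$. ∎

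## 5 Conclusions

For a dense set of routing proportions, every sufficiently large amount of replication allows a balanced policy, and Problem 1 then has an explicit exact solution. The solution keeps each queue regular but in general gives up the short periodic sequence of types used in [2]. Under Case 2, the gain over the two-tier policies is at most of order $k^{-2}$, and this order is attained.

Two questions remain open. For $R\ge4$, the conflict graph can be connected without having a universal vertex. Theorem 3 then leaves only the orders $0$ and $k^{-3}$, but we have no general criterion to separate them. Also, Example 1 shows that balanced policies can exist well below the threshold $R\ell/\min_rp_r$, and we do not know the smallest valid threshold.
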